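\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wh}{\widehat}
\newcommand{\dto}{\overset{d}{\to}}

\title{A short proof of asymptotic normality for linkage disequilibrium score regression and its cross-ancestry extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linkage disequilibrium score regression (LDSC) estimates genetic variance and covariance from summary statistics and an external reference panel. Xue and Zhao proved that, under fixed genetic effects, the univariate and the cross-ancestry bivariate LDSC estimators are asymptotically normal. Their analysis uses second-order Poincar\'e inequalities, exact variance calculations, and four auxiliary limit theorems for the reference panel. We prove both results by one elementary argument. After the genotypes are regressed on the phenotype, the oracle estimator is a Gaussian polynomial of degree two plus an explicit negligible remainder. The reference panel then enters only through a mean and a covariance. We add no assumption, and four of the original conditions are not needed.
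\end{abstract}

\section{Introduction}\label{sec1}

Genome-wide association studies (GWAS) relate a phenotype to a large number of genetic variants, and they often release only the marginal effect estimates. Two quantities commonly sought from such summary data are the genetic variance of one trait and the genetic covariance of two traits. Linkage disequilibrium score regression (LDSC) estimates both as slopes. Its univariate version \cite{bulik2015ld} regresses squared marginal estimates on linkage disequilibrium (LD) scores computed from a reference panel. Its bivariate version \cite{bulik2015atlas} does the same with products of estimates from two studies.

LDSC was derived under random genetic effects, and later theory in that setting includes \cite{jiang,azriel}. Xue and Zhao \cite{xz} allow fixed effects, a random reference panel, and two populations with different LD patterns. Their main results, Theorems 3 and 6 of \cite{xz}, show that both estimators are asymptotically normal with the variance of an oracle estimator that knows the LD scores. The difficulty is that the summary statistics of a study share one phenotype vector, so they are dependent even across LD blocks. Xue and Zhao handle each oracle estimator with Chatterjee's total variation bounds \cite{chatterjee} and an extension of Dicker's moment lemmas \cite{dicker}. They also prove four limit theorems for reference panel statistics, and they reapply the oracle results with estimated LD scores as weights, which requires two-sided bounds on all of these weights.

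In this paper, we give a single short proof of both main results. It has two steps. First, we write the summary data in terms of one chi-square variable and an independent Gaussian vector. A one-line identity then replaces the oracle estimator by a Gaussian polynomial of degree two. The error is small in $L^2$, so the variance transfers together with the limit law and never has to be computed. Second, we bound the reference panel error by conditioning on the GWAS data. Given those data, the error in the numerator is linear in the estimated LD scores, and two moments suffice. The only normal approximation in the proof is an expansion of an explicit characteristic function.

Several ingredients come from earlier work. The separation of oracle error, panel error and regression residual follows \cite{xz}. The chi-square representation is the classical partition of a Wishart matrix \cite[Theorem 3.2.10]{muirhead}. Bodnar, Mazur and Parolya \cite{bodnar} combined it with Gaussian quadratic forms to obtain high-dimensional limit theorems for the product of a sample covariance matrix and a sample mean. Lemma~\ref{lem:quad} below is also classical; see \cite{dejong} for related results beyond the Gaussian case. Recently, Sun et al.\ \cite{sun} used the univariate oracle variance and the univariate limit theorem as test problems for language models (their Problems 1 and 5). The variance formula they report has the form produced by conditioning on the phenotype, and we claim no priority for that device. Our contribution is the two-step reduction above, which covers both estimators under the conditions of \cite{xz}. Our account of the original proof is based on the main text of \cite{xz}. We have not examined the supplements of \cite{xz,sun} or the attempts at Problem 5.

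Section~\ref{sec2} sets out the model and the estimators, and Section~\ref{sec3} contains the common argument. Sections~\ref{sec4} and~\ref{sec5} deduce the univariate and bivariate theorems, and Section~\ref{sec6} discusses their scope. The Appendix recovers the closed-form variances of \cite{xz}, which the proofs do not use.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_k$ is the $\ell^k$ norm of a vector. For a random variable $U$, we put $\|U\|_{L^k}=(E|U|^k)^{1/k}$ and $\sd(U)=\var(U)^{1/2}$. The letters $c,C$ stand for positive constants. We write $f\lesssim g$ for $f=O(g)$, $f\asymp g$ for $f\lesssim g\lesssim f$, and $f\gg g$ for $g=o(f)$.

\section{LDSC-based estimators}\label{sec2}

We recall the framework of \cite{xz} and prove one lemma for each source of data.

\subsection{Datasets and models}

Two GWAS, of sizes $n_\alpha$ and $n_\beta$, measure the same $p$ variants and satisfy
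\[
y_\alpha=X_\alpha\alpha+\epsilon_\alpha,\qquad y_\beta=X_\beta\beta+\epsilon_\beta .
\]
The effects $\alpha,\beta\in\mathbb R^p$ are deterministic and nonzero, $\epsilon_\alpha\sim N(0,\sigma_{\epsilon_\alpha}^2I)$, and $\epsilon_\beta\sim N(0,\sigma_{\epsilon_\beta}^2I)$. The reference panels are $Z_\alpha\in\mathbb R^{n_{r\alpha}\times p}$ and $Z_\beta\in\mathbb R^{n_{r\beta}\times p}$. The four genotype matrices and the two error vectors are mutually independent.

\begin{condition}[Condition 1 of \cite{xz}]\label{con1}\leavevmode
\begin{enumerate}[(a)]
\item The rows of $X_\alpha$ and $Z_\alpha$ are i.i.d.\ $N(0,\Sigma_\alpha)$, and those of $X_\beta$ and $Z_\beta$ are i.i.d.\ $N(0,\Sigma_\beta)$. Both covariance matrices have unit diagonal and eigenvalues in $[c,C]$.
\item Both are block diagonal for a common known partition into blocks of size at most $q_b=O(1)$.
\item $\sigma_{\epsilon_\alpha}^2\asymp\|\alpha\|^2$ and $\sigma_{\epsilon_\beta}^2\asymp\|\beta\|^2$.
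\item $p$ and the sample sizes tend to infinity.
\end{enumerate}
\end{condition}

All limits are taken as in (d), and univariate statements use only the parts that concern $\alpha$. The sample covariance $\wh\Sigma_\alpha$ equals $Z_\alpha^TZ_\alpha/n_{r\alpha}$ inside the blocks and zero outside them, and likewise for $\wh\Sigma_\beta$. Remark~\ref{rem:center} covers mean-centered panels.

\subsection{Definitions of genetic terms}

The targets are the per-variant genetic variance $\sigma_\alpha^2=\|\alpha\|^2/p$ and covariance $\sigma_{\alpha\beta}=\alpha^T\beta/p$. The marginal effects and their GWAS estimates are
\[
a=\Sigma_\alpha\alpha,\qquad b=\Sigma_\beta\beta,\qquad
\wh a=X_\alpha^Ty_\alpha/n_\alpha,\qquad \wh b=X_\beta^Ty_\beta/n_\beta .
\]
We treat two cases together. The \emph{bivariate case} is the model just described. In the \emph{univariate case}, each symbol of the second study or panel denotes the corresponding object of the first. Thus $\beta=\alpha$, $\wh b=\wh a$ and $\wh\Sigma_\beta=\wh\Sigma_\alpha$, with identical data on both sides. In either case, let
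\[
\theta=\alpha^T\beta/p,\qquad n=\min(n_\alpha,n_\beta),\qquad n_r=\min(n_{r\alpha},n_{r\beta}),
\]
and define the response vector $\wh w$, the LD scores $\ell$, and their estimates $\wh\ell$ by
\[
\wh w_j=\wh a_j\wh b_j,\qquad
\ell_j=\sum_{i=1}^p\Sigma_{\alpha,ji}\Sigma_{\beta,ji},\qquad
\wh\ell_j=\sum_{i=1}^p\wh\Sigma_{\alpha,ji}\wh\Sigma_{\beta,ji}.
\]
Put $w=E\wh w$ and $\varepsilon=w-\theta\ell$. When the case matters, we attach the subscript $a$ (univariate) or $ab$ (bivariate) to these vectors, as in \cite{xz}.

The first lemma describes the dependence among the summary statistics exactly.

\begin{lem}\label{lem:gwas}
Let $\tau_\alpha^2=\alpha^T\Sigma_\alpha\alpha+\sigma_{\epsilon_\alpha}^2$ and $\Omega_\alpha=\tau_\alpha^2\Sigma_\alpha-aa^T$. Under Condition~\ref{con1},
\begin{equation}\label{eq:rep}
\wh a=Ra+\sqrt R\,u,
\end{equation}
where $R=\|y_\alpha\|^2/(n_\alpha\tau_\alpha^2)\sim\chi^2_{n_\alpha}/n_\alpha$, and $u\sim N(0,\Omega_\alpha/n_\alpha)$ is independent of $y_\alpha$. The eigenvalues of $\Omega_\alpha$ are uniformly of order $\|\alpha\|^2$, and, uniformly in $j$,
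\begin{equation}\label{eq:fourth}
\|\wh a_j\|_{L^4}^2\lesssim a_j^2+\|\alpha\|^2/n_\alpha .
\end{equation}
The same holds for the second study, for which we write $\wh b=Sb+\sqrt S\,v$.
\end{lem}

\begin{proof}
The matrix $W=X_\alpha-y_\alpha a^T/\tau_\alpha^2$ is jointly Gaussian with $y_\alpha$ and uncorrelated with it. It is therefore independent of $y_\alpha$, and its rows are i.i.d.\ $N(0,\Omega_\alpha/\tau_\alpha^2)$. Equation \eqref{eq:rep} holds with $u=\tau_\alpha W^Ty_\alpha/(\sqrt{n_\alpha}\,\|y_\alpha\|)$, whose conditional law given $y_\alpha$ is $N(0,\Omega_\alpha/n_\alpha)$. The Cauchy--Schwarz inequality gives $aa^T\preceq(\alpha^T\Sigma_\alpha\alpha)\Sigma_\alpha$. Hence $\sigma_{\epsilon_\alpha}^2\Sigma_\alpha\preceq\Omega_\alpha\preceq\tau_\alpha^2\Sigma_\alpha$, which bounds the eigenvalues. Finally, \eqref{eq:fourth} follows from \eqref{eq:rep} and $ER^4=O(1)$.
\end{proof}

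The second lemma contains all that we need about the reference panels.

\begin{lem}\label{lem:panel}
Let $\delta=\wh\ell-\ell$. Under Condition~\ref{con1}, we have $E\|\delta\|^2\lesssim p/n_r$ and $\|E\delta\|_\infty\lesssim1/n_r$, and $E\delta=0$ in the bivariate case. For every deterministic $x\in\mathbb R^p$,
\begin{equation}\label{eq:panel}
E|x^T\delta|\le C\|x\|/\sqrt{n_r}+\|E\delta\|_\infty\|x\|_1 .
\end{equation}
\end{lem}

\begin{proof}
Let $\Delta_\alpha=\wh\Sigma_\alpha-\Sigma_\alpha$ and $\Delta_\beta=\wh\Sigma_\beta-\Sigma_\beta$. Each within-block entry is an average of at least $n_r$ i.i.d.\ centered variables with bounded fourth moments. It therefore has mean zero and $L^4$ norm $O(n_r^{-1/2})$. The sum
\[
\delta_j=\sum_i\bigl(\Sigma_{\alpha,ji}\Delta_{\beta,ji}+\Delta_{\alpha,ji}\Sigma_{\beta,ji}+\Delta_{\alpha,ji}\Delta_{\beta,ji}\bigr)
\]
has at most $q_b$ nonzero summands, so $E\delta_j^2\lesssim1/n_r$. Only the last product contributes to $E\delta_j$. Its mean is $O(1/n_r)$, and is zero for independent panels. Different blocks of $\delta$ are independent, so $\cov(\delta)$ is block diagonal with blocks of bounded size and entries $O(1/n_r)$. Thus $\|\cov(\delta)\|\lesssim1/n_r$, and \eqref{eq:panel} follows from $E|x^T\delta|\le\sd(x^T\delta)+|x^TE\delta|$.
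\end{proof}

\subsection{LDSC-based estimators}

Univariate LDSC fits an intercept and bivariate LDSC does not. Accordingly, let $P$ be the centering matrix $H=I_p-1_p1_p^T/p$ in the univariate case and $I_p$ in the bivariate case. Put $d=P\ell$ and $D=\diag(d_1,\ldots,d_p)$. The LDSC estimator, its oracle version, and the oracle standard deviation are
\[
\wh\theta=\frac{\wh\ell^{\,T}P\wh w}{\|P\wh\ell\|^2},\qquad
\widetilde\theta=\frac{Q}{\|d\|^2},\qquad
\zeta=\sd(\widetilde\theta),\qquad\text{where } Q=d^T\wh w=\wh a^TD\wh b .
\]
In the notation of \cite{xz}, the triple $(\theta,\wh\theta,\zeta)$ is $(\sigma_\alpha^2,\wh\sigma_\alpha^2,\zeta_\alpha(\ell_a))$ in the univariate case and $(\sigma_{\alpha\beta},\wh\sigma_{\alpha\beta},\zeta_{\alpha\beta}(\ell_{ab}))$ in the bivariate case.

\begin{condition}[Condition 2 of \cite{xz}, for the case at hand]\label{con2}
$\min_j|d_j|\ge c$.
\end{condition}

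Since $|\ell_j|=|(\Sigma_\alpha\Sigma_\beta)_{jj}|\le C^2$, we then have $|d_j|\asymp1$ uniformly in $j$, and $\|d\|^2\asymp p$.

\section{Joint analysis of the two estimators}\label{sec3}

We first treat the oracle estimator and then pass to estimated LD scores. All errors are compared with
\[
s=\|\alpha\|\,\|\beta\|/\sqrt n .
\]
We use the following standard fact, whose proof is included for completeness.

\begin{lem}\label{lem:quad}
Consider a sequence of variables $G=z^TAz+h^Tz+g_0$, where $z$ is a standard Gaussian vector of arbitrary dimension, the coefficients are deterministic, and $A$ is symmetric. Then $\var(G)=2\tr(A^2)+\|h\|^2$. If $\|A\|/\sd(G)\to0$, then $(G-EG)/\sd(G)\dto N(0,1)$.
\end{lem}

\begin{proof}
After a rotation, $G-EG=\sum_k\{\lambda_k(z_k^2-1)+h_kz_k\}$, where the $\lambda_k$ are the eigenvalues of $A$. This gives the variance. Rescale so that $\sum_k(2\lambda_k^2+h_k^2)=1$ and $\|A\|\to0$. For fixed $t$, the logarithm of the characteristic function of the $k$th summand is
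\[
-\mathrm it\lambda_k-\tfrac12\log(1-2\mathrm it\lambda_k)-\frac{t^2h_k^2}{2(1-2\mathrm it\lambda_k)}
=-\frac{t^2}{2}(2\lambda_k^2+h_k^2)\{1+O(\|A\|)\},
\]
uniformly in $k$. The sum over $k$ tends to $-t^2/2$.
\end{proof}

\begin{thm}\label{thm:oracle}
Suppose that Conditions~\ref{con1} and~\ref{con2} hold and $p=O(n)$. Then $\sd(Q)\asymp s$ and
\[
\frac{Q-EQ}{\sd(Q)}\dto N(0,1).
\]
\end{thm}

\begin{proof}
Dividing the phenotypes by $\|\alpha\|$ and $\|\beta\|$ preserves the hypotheses and rescales $Q$ and $s$ alike. We may therefore take $\|\alpha\|=\|\beta\|=1$, so that $s=n^{-1/2}$ and $\gamma:=a^TDb=O(1)$. By Lemma~\ref{lem:gwas}, $Q=(Ra+\sqrt R\,u)^TD(Sb+\sqrt S\,v)$. In both cases $(R,S)$ is independent of $(u,v)$. Define
\[
G=(R+S-1)\gamma+a^TDv+u^TDb+u^TDv,
\]
so that
\begin{equation}\label{eq:rem}
Q-G=(R-1)(S-1)\gamma+(R\sqrt S-1)\,a^TDv+(S\sqrt R-1)\,u^TDb+(\sqrt{RS}-1)\,u^TDv .
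\end{equation}

\emph{Normality of $G$.} Stack $y_\alpha/\tau_\alpha$ and $\sqrt{n_\alpha}\,\Omega_\alpha^{-1/2}u$ into a standard Gaussian vector $z$. In the bivariate case, include their counterparts from the second study. Then $u$ and $v$ are linear images of $z$ under maps of norm $O(n^{-1/2})$. Each of $R$, $S$ and $u^TDv$ is a quadratic form in $z$ whose symmetric matrix has norm $O(1/n)$. Hence $G$ has the form in Lemma~\ref{lem:quad}, with
\[
\|A\|\lesssim1/n,\qquad h^Tz=a^TDv+u^TDb .
\]
Since $\|Da\|\asymp\|Db\|\asymp1$, the two summands of $h^Tz$ have variances of order $1/n_\beta$ and $1/n_\alpha$. They are either equal or independent, so $\|h\|^2\asymp1/n$. The matrix of $u^TDv$ has rank at most $2p$, so $\var(u^TDv)\lesssim p/n^2\lesssim1/n$. Also, $\var(R)$ and $\var(S)$ are at most $2/n$. It follows that $\sd(G)\asymp n^{-1/2}$, and Lemma~\ref{lem:quad} gives $(G-EG)/\sd(G)\dto N(0,1)$.

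\emph{Size of $Q-G$.} In the bivariate case, $E(u^TDv)=0$. In the univariate case, the unit diagonal and the centering give $\tr(D\Sigma_\alpha)=\sum_jd_j=0$, so
\begin{equation}\label{eq:trace}
E(u^TDu)=\tr(D\Omega_\alpha)/n=-\gamma/n .
\end{equation}
Thus $a^TDv$, $u^TDb$ and $u^TDv$ all have $L^2$ norm $O(n^{-1/2})$. The variables $R-1$ and $S-1$ have $L^4$ norm $O(n^{-1/2})$, and so do $\sqrt R-1$ and $\sqrt S-1$, because $|\sqrt x-1|\le|x-1|$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:rem} has $L^2$ norm $O(1/n)$. The same inequality and $xy-1=(x-1)y+(y-1)$ show that the coefficients of the other three terms have $L^2$ norm $O(n^{-1/2})$. These coefficients are independent of $(u,v)$, and hence
\[
\|Q-G\|_{L^2}\lesssim1/n=o\{\sd(G)\}.
\]
Consequently $\sd(Q)/\sd(G)\to1$, and the standardized versions of $Q$ and $G$ have the same limit.
\end{proof}

The next theorem gives conditions under which estimating the LD scores has no first-order effect.

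\begin{thm}\label{thm:main}
Suppose that Conditions~\ref{con1} and~\ref{con2} hold, $p=O(n)$, $n_r\gg\sqrt p$, and
\begin{equation}\label{eq:hyp}
|\theta|\sqrt p=O(s),\qquad d^T\varepsilon=o(s),\qquad \sum_{j=1}^pa_j^2b_j^2=o(n_rs^2).
\end{equation}
Then $(\wh\theta-\theta)/\zeta\dto N(0,1)$ and $\zeta\asymp s/p$.
\end{thm}

\begin{proof}
Let $\eta=\|P\wh\ell\|^2-\|d\|^2=2d^T\delta+\|P\delta\|^2$. Since $EQ=\theta\|d\|^2+d^T\varepsilon$, the definition of $\wh\theta$ gives
\begin{equation}\label{eq:id}
(\|d\|^2+\eta)(\wh\theta-\theta)=(Q-EQ)+d^T\varepsilon-\theta\eta+\delta^TP\wh w .
\end{equation}
We show that the last three terms are $o_p(s)$. For $d^T\varepsilon$ this is assumed. Lemma~\ref{lem:panel} with $x=d$ gives
\[
E|\eta|\lesssim\sqrt{p/n_r}+p/n_r=o(\sqrt p),
\]
so $\theta\eta=o_p(s)$ and $\eta/\|d\|^2=o_p(1)$.

For the last term, $\wh w$ is independent of $\delta$, so we may apply \eqref{eq:panel} conditionally with $x=P\wh w$:
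\begin{equation}\label{eq:cross}
E|\delta^TP\wh w|\le C\bigl(E\|\wh w\|^2/n_r\bigr)^{1/2}+\|E\delta\|_\infty\,E\|P\wh w\|_1 .
\end{equation}
The Cauchy--Schwarz inequality, \eqref{eq:fourth} and $p=O(n)$ yield
\[
E\|\wh w\|^2\lesssim\sum_{j=1}^p\Bigl(a_j^2+\frac{\|\alpha\|^2}{n}\Bigr)\Bigl(b_j^2+\frac{\|\beta\|^2}{n}\Bigr)
\lesssim\sum_{j=1}^pa_j^2b_j^2+s^2=o(n_rs^2),
\]
so the first term in \eqref{eq:cross} is $o(s)$. The second term vanishes in the bivariate case. In the univariate case, \eqref{eq:fourth} gives $E\|H\wh w\|_1\le2E\|\wh a\|^2\lesssim\|\alpha\|^2=p\theta$, so this term is $O(p\theta/n_r)=o(s)$.

Now divide \eqref{eq:id} by $\|d\|^2\zeta=\sd(Q)\asymp s$, and apply Theorem~\ref{thm:oracle} and Slutsky's lemma. The order of $\zeta$ follows from $\|d\|^2\asymp p$.
\end{proof}

\begin{remark}\label{rem:center}
The convention for the sample covariance does not matter. Centering a panel and using the unbiased divisor is equivalent in law to removing one observation. Using the panel size as divisor instead multiplies $\wh\theta$ by a deterministic factor $1+O(1/n_r)$. This is harmless, since $|\theta|/n_r=o(s/p)=o(\zeta)$.
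\end{remark}

\section{Univariate LDSC}\label{sec4}

It remains to check that the hypotheses of \cite{xz} imply \eqref{eq:hyp}. Parts (a)--(e) below are, in order, Conditions 4 and 6--9 of that paper.

\begin{condition}\label{con:uni}\leavevmode
\begin{enumerate}[(a)]
\item $p=O(n_\alpha)$.
\item $\sigma_\alpha^2=O(1)$ and $|\ell_a^TH\varepsilon_a|=o(\sqrt p)$.
\item $\|\alpha\|^4\gtrsim n_\alpha p$.
\item $n_\alpha\|\alpha\|_4^4/(n_{r\alpha}\|\alpha\|^4)\to0$.
\item $n_{r\alpha}\gg\max(\sqrt p,\sqrt{n_\alpha})$.
\end{enumerate}
\end{condition}

The following statement is Theorem 3 of \cite{xz} with its Conditions 3 and 5 removed.

\begin{thm}\label{thm:uni}
If Conditions~\ref{con1}, \ref{con2} and~\ref{con:uni} hold, then
\[
\frac{\wh\sigma_\alpha^2-\sigma_\alpha^2}{\zeta_\alpha(\ell_a)}\dto N(0,1)
\qquad\text{and}\qquad \zeta_\alpha(\ell_a)\to0 .
\]
\end{thm}

\begin{proof}
Part (c) says that $s^2=\|\alpha\|^4/n_\alpha\gtrsim p$, so (b) gives the first two requirements in \eqref{eq:hyp}. Each $|a_j|$ is at most the sum of $|\alpha_i|$ over the block containing $j$. By H\"older's inequality and (d), $\sum_ja_j^4\le q_b^4\|\alpha\|_4^4=o(n_rs^2)$. In view of (a) and (e), Theorem~\ref{thm:main} applies. It also gives $\zeta_\alpha(\ell_a)\asymp s/p=\sigma_\alpha^2/\sqrt{n_\alpha}\to0$.
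\end{proof}

\section{Bivariate LDSC}\label{sec5}

Here $\Sigma_\alpha$ and $\Sigma_\beta$ may differ, so cross-ancestry analysis is included. Parts (a)--(f) below are, in order, Conditions 11 and 13--17 of \cite{xz}.

\begin{condition}\label{con:bi}\leavevmode
\begin{enumerate}[(a)]
\item $p=O(n_\alpha)$ and $p=O(n_\beta)$.
\item $\sigma_{\alpha\beta}=O(1)$ and $|\ell_{ab}^T\varepsilon_{ab}|=o(\sqrt p)$.
\item $\|\alpha\|\|\beta\|\gtrsim\sqrt{n_\alpha n_\beta}$.
\item $\|\alpha\|\|\beta\|=o(p^{3/2})$.
\item $\|w_{ab}\|^2(n_{r\alpha}^{-1}+n_{r\beta}^{-1})=o(p+n_\alpha+n_\beta)$.
\item $\min(n_{r\alpha},n_{r\beta})\gg\sqrt p$.
\end{enumerate}
\end{condition}

The following statement is Theorem 6 of \cite{xz} with its Conditions 10 and 12 removed.

\begin{thm}\label{thm:bi}
If Conditions~\ref{con1}, \ref{con2} and~\ref{con:bi} hold, then
\[
\frac{\wh\sigma_{\alpha\beta}-\sigma_{\alpha\beta}}{\zeta_{\alpha\beta}(\ell_{ab})}\dto N(0,1)
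\qquad\text{and}\qquad \zeta_{\alpha\beta}(\ell_{ab})\to0 .
\]
\end{thm}

\begin{proof}
By (c) and (a), $s^2\gtrsim\max(n_\alpha,n_\beta)\gtrsim p+n_\alpha+n_\beta$. Hence (b) gives the first two requirements in \eqref{eq:hyp}. The studies are independent, so $w_{ab,j}=a_jb_j$, and (e) gives the third. In view of (a) and (f), Theorem~\ref{thm:main} applies. Finally, $\zeta_{\alpha\beta}(\ell_{ab})\asymp s/p\lesssim\|\alpha\|\|\beta\|/p^{3/2}\to0$ by (a) and (d).
\end{proof}

\section{Discussion}\label{sec6}

The proof shows where the assumptions act. Gaussian genotypes give the representation \eqref{eq:rep}. The intercept in univariate LDSC cancels the leading trace in \eqref{eq:trace}, just as independence of the studies does in bivariate LDSC. This is why one calculation serves both. The block structure is used only in Lemma~\ref{lem:panel} and in comparing $\|a\|_4$ with $\|\alpha\|_4$.

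Conditions 3 and 10 of \cite{xz} require the ratio of the $\ell^3$ norm to the $\ell^2$ norm to vanish for $Hw_a$ and for $w_{ab}$. They are used there to show that panel errors are asymptotically normal. Those errors are negligible in \eqref{eq:id}, so we neither need nor reprove their limit laws. Conditions 5 and 12 of \cite{xz} bound the signal from below in the oracle theorems, and rescaling the phenotypes removes them. More generally, the hypotheses of Theorem~\ref{thm:main} do not depend on the units of the phenotypes, so that theorem also applies to traits normalized to have population variance one.

The scope is otherwise that of the original theorems. In particular, approximate orthogonality of $d$ and $\varepsilon$ remains an assumption on the genetic effects. Discrete genotypes and partially overlapping studies would need a substitute for the exact independence used in Theorem~\ref{thm:oracle}.

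\appendix
\section*{Appendix: Closed-form oracle variances}

The normalizers in Theorems~\ref{thm:uni} and~\ref{thm:bi} satisfy $\zeta^2=\var(Q)/\|d\|^4$. We check that this agrees with the expressions in Theorems 2 and 5 of \cite{xz}. Write $\gamma=a^TDb$, now without rescaling.

In the univariate case, let $t_1=\tau_\alpha^2a^TD\Sigma_\alpha Da$ and $t_2=\tau_\alpha^4\tr\{(D\Sigma_\alpha)^2\}$. We have $Q=R^2\gamma+2R^{3/2}a^TDu+R\,u^TDu$. Equation \eqref{eq:trace} and the variance formula in Lemma~\ref{lem:quad} give
\[
E(Q\mid R)=\gamma\Bigl(R^2-\frac Rn\Bigr),\qquad
\var(Q\mid R)=\frac{4R^3}{n}(t_1-\gamma^2)+\frac{2R^2}{n^2}(t_2-2t_1+\gamma^2);
\]
compare \cite[Section 3.1]{sun}. From $ER^k=\prod_{i=0}^{k-1}(1+2i/n)$ we get $\var(R^2-R/n)=(8n^2+32n+34)/n^3$. The law of total variance then yields
\[
\var(Q)=\frac{2}{n^3}\bigl\{2(n+2)(n+3)\,t_1+(n+2)\,t_2+(2n^2+5n+3)\,\gamma^2\bigr\}.
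\]

In the bivariate case, \eqref{eq:rep} gives $K_\alpha:=\cov(\wh a)=(\tau_\alpha^2\Sigma_\alpha+aa^T)/n_\alpha$, and likewise for $K_\beta:=\cov(\wh b)$. By independence, $\var(Q)=a^TDK_\beta Da+b^TDK_\alpha Db+\tr(DK_\alpha DK_\beta)$. That is,
\begin{align*}
n_\alpha n_\beta\var(Q)={}&(n_\alpha+1)\,\tau_\beta^2\,a^TD\Sigma_\beta Da+(n_\beta+1)\,\tau_\alpha^2\,b^TD\Sigma_\alpha Db\\
&+(n_\alpha+n_\beta+1)\,\gamma^2+\tau_\alpha^2\tau_\beta^2\tr(D\Sigma_\alpha D\Sigma_\beta).
\end{align*}
Substituting the definitions of $a$, $b$, $\tau_\alpha^2$ and $\tau_\beta^2$ gives the two formulas of \cite{xz}.

\begin{thebibliography}{99}

\bibitem{azriel}
\textsc{Azriel, D., Davenport, S.} and \textsc{Schwartzman, A.} (2025).
Consistency of heritability estimation from summary statistics in high-dimensional linear models. arXiv:2502.11144.

\bibitem{bodnar}
\textsc{Bodnar, T., Mazur, S.} and \textsc{Parolya, N.} (2016).
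Central limit theorems for functionals of large sample covariance matrix and mean vector in matrix-variate location mixture of normal distributions. arXiv:1602.05522.

\bibitem{bulik2015atlas}
\textsc{Bulik-Sullivan, B.} et al.\ (2015).
An atlas of genetic correlations across human diseases and traits. \textit{Nat. Genet.} \textbf{47} 1236--1241.

\bibitem{bulik2015ld}
\textsc{Bulik-Sullivan, B.} et al.\ (2015).
LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. \textit{Nat. Genet.} \textbf{47} 291--295.

\bibitem{chatterjee}
\textsc{Chatterjee, S.} (2009).
Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probab. Theory Related Fields} \textbf{143} 1--40.

\bibitem{dejong}
\textsc{de Jong, P.} (1987).
A central limit theorem for generalized quadratic forms. \textit{Probab. Theory Related Fields} \textbf{75} 261--277.

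\bibitem{dicker}
\textsc{Dicker, L. H.} (2014).
Variance estimation in high-dimensional linear models. \textit{Biometrika} \textbf{101} 269--284.

\bibitem{jiang}
\textsc{Jiang, J., Jiang, W., Paul, D., Zhang, Y.} and \textsc{Zhao, H.} (2023).
High-dimensional asymptotic behavior of inference based on GWAS summary statistics. \textit{Statist. Sinica} \textbf{33}.

\bibitem{muirhead}
\textsc{Muirhead, R. J.} (1982).
\textit{Aspects of Multivariate Statistical Theory}. Wiley, New York.

\bibitem{sun}
\textsc{Sun, X., Tang, H., Su, B., Matijasevick, M., Wu, C., Xue, F.} and \textsc{Zhao, B.} (2026).
Statistical proof as a window into human-AI collaboration: Practical insights and a community agenda. arXiv:2606.23666.

\bibitem{xz}
\textsc{Xue, F.} and \textsc{Zhao, B.} (2025).
High-dimensional statistical inference for linkage disequilibrium score regression and its cross-ancestry extensions. \textit{Ann. Statist.} \textbf{53}. doi:10.1214/25-AOS2523. arXiv:2306.15779.

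\end{thebibliography}

\end{document}
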